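\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand\Conf{\mathrm{Conf}}
\newcommand\PP{\mathbb P}
\newcommand\EE{\mathbb E}
\newcommand\RR{\mathbb R}
\newcommand\ZZ{\mathbb Z}
\newcommand\TT{\mathbb T}
\newcommand\HH{\mathcal H}
\newcommand\GG{\mathfrak G}
\newcommand\id{\mathrm{id}}
\newcommand\sg{\mathrm{sg}}
\newcommand\br[1]{\langle #1\rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\Ent}{Ent}

\begin{document}

\title{Fractional steps in the Palm hierarchy: Hua--Pickrell processes are equivalent to deformations of the sine process}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Bufetov's Palm hierarchy, removing one particle raises the parameter $s$ of the Hua--Pickrell point process by~$1$. We show that, up to equivalence of measures, every complex shift of the parameter is produced by an explicit change of variable on the line. This holds at every inverse temperature $\beta>0$, throughout the half-plane $\re s>-1/\beta$, and we compute the Radon--Nikodym derivative. In particular, passing to the Palm measure has the same effect on the measure class as moving the two half-lines apart by one mean spacing. Among increasing bi-Lipschitz maps $g$ with $g'-1\in L_2(\RR)$, we find all that take the measure class of one Hua--Pickrell process to that of another, and all that do so on the tail $\sigma$-algebra.
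\end{abstract}

\section{Introduction}

Borodin and Olshanski \cite{BO} described the ergodic decomposition of the Hua--Pickrell measures on infinite Hermitian matrices in terms of the determinantal point processes $\PP_{K^{(s)}}$ with the confluent hypergeometric kernel, $\re s>-1/2$. Bufetov \cite{Buf-Palm} proved that $\PP_{K^{(s+1)}}$ is the reduced Palm measure of $\PP_{K^{(s)}}$ at infinity. Thus one raises the parameter by $1$ by removing a particle. But the parameter is a complex number. Which operation on configurations raises it by $1/2$, or by~$i$?

We show that, up to equivalence of measures, the operation is a deterministic change of variable. Pass to the coordinate in which $s=0$ gives the sine process of intensity one. Then the step $s\to s+\sigma$ is realized by any increasing diffeomorphism that for large $|x|$ has the form
\begin{equation}\label{eq:model}
x\mapsto x+\frac{\re\sigma}{2}\sgn x-\frac{\im\sigma}{\pi}\log|x|.
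\end{equation}
The Hua--Pickrell processes are pairwise singular, yet their measure classes lie on a single orbit of the diffeomorphism group. The integer steps are exactly those that can also be made by changing finitely many particles. These statements hold for the Hua--Pickrell processes at every inverse temperature $\beta>0$.

The comparison of the two realizations of an integer step says something about the sine process itself. Cut a configuration at the origin and translate its right half by $a$. The result can be coupled with the sine process so that only finitely many particles differ if and only if $a$ is an integer.

The proof starts from the circular Jacobi ensemble. We choose a diffeomorphism of the circle whose effect on the interaction cancels the Jacobi weight, to first order, away from its singular point. The logarithm of the remaining density is a local term plus a polynomial of degree two in the counting function. The main estimate, Proposition~\ref{prop:kernel}, gives an integrable bound on the coefficients that is uniform in the number of particles. The density therefore survives the scaling limit.

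The closest earlier results concern maps that \emph{preserve} a measure class. For $\beta=2$, Bufetov proved quasi-invariance under compactly supported diffeomorphisms \cite{Buf-quasi} and, for the sine process, under a group of maps whose displacement has finite $H^{1/2}$ and $H^1$ seminorms \cite[Theorem~4.15]{Buf-excess}. For all $\beta$, Assiotis and Suzuki \cite{AS} bounded the entropy of a compactly supported deformation of $\mathrm{Sine}_\beta$ by these seminorms and deduced tail triviality. The displacement in \eqref{eq:model} has infinite $H^{1/2}$ seminorm when $\sigma\ne0$. It changes the measure class, and our purpose is to identify the new class.

Changes of variable in $\beta$-ensembles with smooth potentials were developed in \cite{Shch,BFG,BLS}. We apply this method to a singular weight, on all scales at once. Our proof of singularity uses the test functions from the theory of rigidity \cite{GP,CN}. On the heuristic level, the identification of a particle with a kink of a displacement field is familiar from bosonization \cite{Mandelstam}.

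\section{Statement of the main results}

\subsection{Configurations and Palm measures}

Let $\Conf(\RR)$ be the space of locally finite configurations on $\RR$, viewed as integer-valued Radon measures, with the vague topology. We write $\#_B$ for the number of particles in a set $B$. The centered counting function of a configuration $X$ is
\[
h(x)=h_X(x)=\begin{cases}\#_{(0,x]}(X)-x,&x\ge0,\\ -\#_{(x,0]}(X)-x,&x<0.\end{cases}
\]
The tail $\sigma$-algebra $\mathcal T$ consists of the Borel sets that are invariant under adding or removing finitely many particles. A homeomorphism $g$ of $\RR$ acts on configurations and preserves $\mathcal T$. The image of a measure $\mathbb Q$ is denoted $g_*\mathbb Q$, and the symbol $\sim$ means equivalence, that is, mutual absolute continuity.

The reduced Campbell measure of a simple point process $\mathbb Q$ is the measure on $\RR\times\Conf(\RR)$ given by
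\[
\mathcal C_{\mathbb Q}(B)=\EE_{\mathbb Q}\,\#\{x\in X:(x,X\setminus\{x\})\in B\}.
\]
Its conditional measures given the first coordinate are the reduced Palm measures of $\mathbb Q$. The null sets of $\mathcal C_{\mathbb Q}$ depend only on the measure class of $\mathbb Q$.

We write $\hat f(\xi)=\int f(x)e^{-2\pi i\xi x}dx$. For a locally absolutely continuous function $f$ with $f'\in L_2(\RR)$ we set
\begin{equation}\label{eq:half}
\|f\|_{1/2}^2=\iint\frac{|f(x)-f(y)|^2}{(x-y)^2}\,dx\,dy=\int|\widehat{f'}(\xi)|^2\,\frac{d\xi}{|\xi|}.
\end{equation}

\subsection{Hua--Pickrell processes}

Fix $\beta>0$ and let $\re s>-1/\beta$. Put $\TT_n=\RR/n\ZZ$ and $e(x)=e^{2\pi ix/n}$. The circular Jacobi ensemble $\PP_n^{(s)}$ is the probability measure
\[
Z^{-1}\prod_{1\le i<j\le n}|e(x_i)-e(x_j)|^\beta\,
\prod_{i=1}^n\exp\Bigl(\beta\re\bigl(s\log(1-e(x_i))\bigr)\Bigr)\,dx_i
\]
on $\TT_n^n$. All logarithms are principal. We regard $\PP_n^{(s)}$ as the law of an $n$-periodic configuration on $\RR$.

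As $n\to\infty$, these measures converge weakly \cite[Corollary~15]{LV}. The limit $\PP^{(s)}$ is the \emph{Hua--Pickrell process}. In the notation of \cite{LV} it is $\mathrm{HP}_{\beta,\delta}$ with $\delta=\beta\bar s/2$, rescaled by $1/2\pi$. For $s=0$ we write simply $\PP_n,\PP$, and $\EE_n,\EE$ for the expectations. The measure $\PP$ is the $\mathrm{Sine}_\beta$ process \cite{KS}. It is simple and stationary, of intensity one.

For $\beta=2$, the substitution $t=\cot(\pi x/n)$ turns $\PP_n^{(s)}$ into the orthogonal polynomial ensemble with the weight $(1+t^2)^{-n-\re s}e^{2\im s\arctan t}$. The process $\PP_{K^{(s)}}$ of \cite{BO} is the limit of the configurations $\{t_i/n\}$. Hence it is the image of $\PP^{(s)}$ under $x\mapsto1/(\pi x)$.

We shall use three known properties of $\PP$, valid for all $\beta>0$.
\begin{enumerate}
\item[(A)] The reduced Palm measure of $\PP$ at $x$ is the translate of $\PP^{(1)}$ by $x$; see \cite{VV} and \cite[Proposition~9]{QV}.
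\item[(B)] Let $S_f(X)=\sum_{x\in X}f(x)-\int f$. If $f$ is a real Schwartz function and $\hat f$ is supported in $[-1/2,1/2]$, then $\EE S_f^2\le C_\beta\|f\|_{1/2}^2$. This is \cite[Proposition~2.4]{CN}, which rests on \cite{JM}.
\item[(C)] Every event in $\mathcal T$ has $\PP$-probability $0$ or $1$ \cite[Theorem~1.1]{AS}.
\end{enumerate}
None of them is needed for Theorem~\ref{thm:density}. Property (C) serves only to pass from equivalence on $\mathcal T$ to equality on $\mathcal T$.

\subsection{The change of variable}

For $\sigma\in\mathbb C$ set
\[
u_\sigma(x)=-\frac1\pi\im\bigl(\sigma\log(1-ix)\bigr)
=\frac{\re\sigma}{\pi}\arctan x-\frac{\im\sigma}{2\pi}\log(1+x^2).
\]
For large $L$ the map $g_s(x)=x+u_s(x/L)$ is a diffeomorphism of $\RR$ fixing $0$. Let $\chi\colon\RR\to[0,1]$ be smooth, supported in $[-1,1]$ and equal to $1$ near $0$. Define
\begin{gather*}
q(x,y)=\frac{g_s(x)-g_s(y)}{x-y}-1,\qquad k=\log(1+q),\\
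v(x)=\beta\chi(x)\re\bigl(s\log(-ix)\bigr),\\
\phi(x)=\beta\int_\RR(k-q)(x,y)\,dy+\Bigl(1-\frac\beta2\Bigr)\log g_s'(x)
+\beta\re\Bigl(s\log\frac{g_s(x)}{x+iL}\Bigr)-v(x).
\end{gather*}
The singularities of the last two terms at $0$ cancel, so $\phi$ is smooth. Finally, put
\begin{equation}\label{eq:G}
G(X)=\frac\beta2\iint\partial_x\partial_yk(x,y)\,h(x)h(y)\,dx\,dy-\int\phi'(x)h(x)\,dx+\sum_{x\in X}v(x).
\end{equation}

\begin{theorem}\label{thm:density}
Let $\beta>0$ and $\re s>-1/\beta$. For all sufficiently large $L$, the integrals in \eqref{eq:G} converge absolutely $\PP$-almost surely, $\EE e^G<\infty$, and
\begin{equation}\label{eq:main}
\PP^{(s)}=(g_s)_*\Bigl(\frac{e^{G}}{\EE e^G}\,\PP\Bigr).
\end{equation}
In particular, $\PP^{(s)}\sim(g_s)_*\PP$. If $p\in\RR$ satisfies $p\beta\re s>-1$, then $\EE e^{pG}<\infty$ once $L$ is sufficiently large in terms of $\beta,s,p$.
\end{theorem}

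\subsection{The index of a homeomorphism}

Let $\GG$ be the group of increasing bi-Lipschitz homeomorphisms $g$ of $\RR$ with $g'-1\in L_2(\RR)$. Let $\HH$ be the space of real locally absolutely continuous functions with
\[
\|u\|_\HH=\|u'\|_2+\|u\|_{1/2}<\infty.
\]
It contains the constants. We say that $g\in\GG$ \emph{has index} $\sigma\in\mathbb C$, and write $\ind g=\sigma$, if
\[
g-\id-u_\sigma\in\HH.
\]
The index need not exist. By Proposition~\ref{prop:index} below, it is unique when it exists, it is additive under composition, and it equals $\sigma$ for the maps \eqref{eq:model}.

\begin{theorem}\label{thm:class}
Let $\beta>0$, let $\re s,\re t>-1/\beta$, and let $g\in\GG$.
\begin{enumerate}
\item[(i)] If $\ind g=t-s$, then $g_*\PP^{(s)}\sim\PP^{(t)}$, and the two measures coincide on~$\mathcal T$.
\item[(ii)] If $\ind g-(t-s)$ is a nonzero integer, then $g_*\PP^{(s)}$ and $\PP^{(t)}$ are mutually singular but coincide on $\mathcal T$.
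\item[(iii)] In all other cases, including the case when $g$ has no index, their restrictions to $\mathcal T$ are mutually singular.
\end{enumerate}
\end{theorem}

The first corollary compares the removal of a particle with a change of variable.

\begin{corollary}\label{cor:palm}
Let $\beta>0$, $\re s>-1/\beta$, and let $g\in\GG$ have index $1$. For Lebesgue-almost every $x$, the reduced Palm measure of $\PP^{(s)}$ at $x$ is equivalent to $g_*\PP^{(s)}$ and to $\PP^{(s+1)}$.
\end{corollary}

Call a coupling of two point processes \emph{finitary} if the two configurations almost surely differ in only finitely many particles.

\begin{corollary}\label{cor:coupling}
Let $\beta>0$ and $\re s,\re t>-1/\beta$.
\begin{enumerate}
\item[(a)] There are a coupling of $\PP$ and $\PP^{(s)}$ and increasing enumerations $(x_j)_{j\in\ZZ}$, $(y_j)_{j\in\ZZ}$ of the two configurations such that almost surely
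\[
y_j=x_j+\frac{\re s}{2}\sgn x_j-\frac{\im s}{\pi}\log|x_j|
\quad\text{for all but finitely many }j.
\]
\item[(b)] The processes $\PP^{(s)}$ and $\PP^{(t)}$ admit a finitary coupling if and only if $t-s\in\ZZ$.
\item[(c)] The process obtained from $\PP$ by translating all positive particles by $a\in\RR$ admits a finitary coupling with $\PP$ if and only if $a\in\ZZ$.
\end{enumerate}
\end{corollary}

For the decomposing measures, the index is read off from the germ of the map at $0$, where the particles accumulate.

\begin{corollary}\label{cor:BO}
Let $\re s>-1/2$ and $\re(s+\sigma)>-1/2$. Let $\gamma$ be a $C^1$-diffeomorphism of $\RR$ that is the identity outside a compact set and near $0$ has the form
\[
\gamma(x)=x-\frac\pi2\re\sigma\cdot x|x|-\im\sigma\cdot x^2\log|x|.
\]
Then $\gamma_*\PP_{K^{(s)}}\sim\PP_{K^{(s+\sigma)}}$.
\end{corollary}

By \cite{Buf-Palm}, the Palm measure of $\PP_{K^{(s)}}$ at infinity is therefore equivalent to the image of $\PP_{K^{(s)}}$ under such a diffeomorphism with the germ $x-\frac\pi2x|x|$ at zero.

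\section{The proof of Theorem~\ref{thm:density}}

In this section the constants $C$ depend only on $\beta$, $s$ and $\chi$. The constants $C_L$ may also depend on $L$. No constant depends on $n$.

\subsection{Estimates for the circular ensemble}

We use the sub-Gaussian norm $\|\xi\|_\sg=\inf\{c>0:\EE_n e^{\xi^2/c^2}\le2\}$. The next two propositions are variants of known estimates; compare \cite{AN} for correlation functions and \cite{NV} for the variance of the counting function. We prove them in the form that we need.

\begin{proposition}\label{prop:local}
We have $\|\#_{[0,1]}\|_\sg\le C$. If $p\beta\re s>-1$, then
\[
\sup_n\EE_n\exp\Bigl(p\sum_{x\in X}v(x)\Bigr)<\infty.
\]
\end{proposition}

\begin{proof}
Put $\tau=\beta/2$. By the Dyson and Morris integrals \cite[Chapter~4]{Forrester}, the average of $\prod_{i<j}|e(x_i)-e(x_j)|^\beta$ over $\TT_n^n$ is $Z_n=\Gamma(1+n\tau)/\Gamma(1+\tau)^n$, and the circular ensemble of $m$ points $z_i$ on the unit circle satisfies
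\[
M_{m,l}:=\EE_m\prod_{i=1}^m|1-z_i|^{l\beta}
=\prod_{j=0}^{m-1}\frac{\Gamma(1+j\tau)\,\Gamma(1+(j+2l)\tau)}{\Gamma(1+(j+l)\tau)^2}.
\]
Let $\rho_l$, $l\le n$, be the $l$-th correlation function of $\PP_n$. Integrate out $n-l$ particles. H\"older's inequality and rotation invariance give
\[
\rho_l(x_1,\dots,x_l)\le\frac{Z_{n-l}}{Z_n}M_{n-l,l}\prod_{i<j\le l}|e(x_i)-e(x_j)|^\beta.
\]
Set $D(j)=\log\Gamma(1+(j+l)\tau)-\log\Gamma(1+j\tau)$. For $0\le j\le n$ we have $-l\tau\le D(j)\le l\tau\log(1+2n\tau)$. The product telescopes:
\begin{align*}
\log\Bigl(\frac{Z_{n-l}}{Z_n}M_{n-l,l}\Bigr)
&=\sum_{j=n-l+1}^{n-1}D(j)-\sum_{j=0}^{l-1}D(j)+l\log\Gamma(1+\tau)\\
&\le\tau l(l-1)\log(1+2n\tau)+Cl^2.
\end{align*}
If all the $x_i$ lie in an interval $J$ of length $\varepsilon$, it follows that $\rho_l\le e^{Cl^2}\varepsilon^{\tau l(l-1)}$. Since $\rho_1=1$, we can fix $\varepsilon<1$ so that $\rho_l\le e^{-l(l-1)}$ on $J^l$ for all $l$ and $n$. Consequently, for every $f\ge0$,
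\[
\PP_n(\#_J\ge l)\le e^{-l(l-1)},\qquad
\EE_n\prod_{x\in X\cap J}f(x)\le\exp\int_Jf.
\]
The first inequality gives the first assertion.

For the second, take $J$ centered at $0$ and $\theta>1$ with $\theta p\beta\re s>-1$. The function $f=e^{\theta pv}$ is integrable on $J$. The function $v$ is bounded outside $J$, and all exponential moments of $\#_{[-1,1]}$ are bounded in $n$. H\"older's inequality completes the proof.
\end{proof}

\begin{proposition}\label{prop:count}
Under $\PP_n$ we have $\|h(x)\|_\sg\le C\sqrt{\log(2+|x|)}$ for all $x\in\RR$.
\end{proposition}

\begin{proof}
We recall the description of $\PP_n$ by Pr\"ufer phases \cite{KS}. Let $\alpha_0,\alpha_1,\dots$ be independent rotation invariant random points of the unit disc such that $|\alpha_j|>t$ with probability $(1-t^2)^{\beta(j+1)/2}$. Set $\psi_0(\theta)=\theta$ and
\[
\psi_{j+1}(\theta)=\psi_j(\theta)+\theta+\xi_j,\qquad
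\xi_j=2\im\log\frac{1-\alpha_j}{1-\alpha_je^{i\psi_j(\theta)}}.
\]
The functions $\psi_j$ are continuous and increasing, and vanish at $0$. For every $n$, the solutions $x$ of $\psi_{n-1}(2\pi x/n)\in\zeta+2\pi\ZZ$, where $\zeta$ is an independent uniform angle, form a configuration with law $\PP_n$. Its centered counting function $h^{(n)}$ satisfies
\begin{equation}\label{eq:prufer}
\bigl|2\pi h^{(n)}(x)-(\psi_{n-1}(\theta)-n\theta)\bigr|\le2\pi,\qquad\theta=2\pi x/n.
\end{equation}
Given $\alpha_0,\dots,\alpha_{j-1}$, the variable $\xi_j$ has mean zero, and $|\xi_j|\le2\pi|\alpha_j|$. The conditional expectation of $e^{\lambda\xi_j}$ is therefore at most $e^{C\lambda^2/(j+1)}$ for all real $\lambda$.

By periodicity, rotation invariance and Proposition~\ref{prop:local}, we may assume $1\le x\le n/2$. Put $m=\lfloor n/x\rfloor$ and write
\[
\psi_{n-1}(\theta)-n\theta=(\psi_{m-1}(\theta)-m\theta)+\sum_{j=m-1}^{n-2}\xi_j.
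\]
By \eqref{eq:prufer} for $m$ particles, the first term is within $2\pi$ of $2\pi h^{(m)}(mx/n)$. Since $mx/n\le1$, its sub-Gaussian norm is bounded by Proposition~\ref{prop:local}. The squared norm of the sum is at most $C\sum_{j=m}^{n-1}1/j\le C\log(2+x)$.
\end{proof}

By Fatou's lemma the same bound holds under $\PP$.

\subsection{The change of variable on the circle}

Let $n\ge L\ge4$. Put $d(x)=\operatorname{dist}(x,n\ZZ)$, $\br x=L+d(x)$, $r=e^{-2\pi L/n}$ and
\[
\ell_n(x)=\log(1-re(x)),\qquad
U_n(x)=-\frac1\pi\im\bigl(s(\ell_n(x)-\ell_n(0))\bigr).
\]
Then $U_n\to u_s(\cdot/L)$ locally uniformly with all derivatives. Since
\[
|1-re(x)|^2=(1-r)^2+4r\sin^2(\pi x/n),
\]
the ratio of $|1-re(x)|$ to $\br x/n$ lies between two positive absolute constants. Given $x,y$, let $m$ and $M$ be the smaller and the larger of $\br x$ and $\br y$, and put $\Delta=U_n(x)-U_n(y)$. For $j=1,2,3$ we obtain
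\begin{equation}\label{eq:U}
\begin{gathered}
|\ell_n^{(j)}(x)|+|U_n^{(j)}(x)|\le C\br x^{-j},\\
|\Delta|\le C\bigl(1+\log(M/m)\bigr)\le C(M/m)^{1/4}.
\end{gathered}
\end{equation}
Take $L$ so large that $|U_n'|\le1/2$. Then $T_n=\id+U_n$ is a diffeomorphism of $\TT_n$ fixing $0$. Introduce the smooth symmetric functions
\begin{equation}\label{eq:kq}
k_n(x,y)=\log\frac{\sin\frac\pi n(x-y+\Delta)}{\sin\frac\pi n(x-y)},\qquad
q_n(x,y)=\frac{\pi\Delta}{n}\cot\frac{\pi(x-y)}{n}
\end{equation}
on $\TT_n^2$. Note that $k_n(x,x)=\log T_n'(x)$.

\begin{proposition}\label{prop:kernel}
For sufficiently large $L$ and all $n\ge L$ we have
\begin{gather}
\int_{\TT_n}q_n(x,y)\,dy=-\re(s\ell_n(x)),\label{eq:cancel}\\
|\partial_x\partial_yk_n|+|\partial_x(k_n-q_n)|\le C\br x^{-3/2}\br y^{-3/2}.\label{eq:decay}
\end{gather}
\end{proposition}

\begin{proof}
For integers $j\ge1$ the formula for the conjugate function gives
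\[
\int_{\TT_n}\frac\pi n\cot\frac{\pi(x-y)}n\,\bigl(e(x)^j-e(y)^j\bigr)\,dy=i\pi e(x)^j.
\]
Since $\ell_n=-\sum_{j\ge1}r^je(x)^j/j$, the integral of $q_n$ equals $-\frac1\pi\im(i\pi s\ell_n(x))$. This is \eqref{eq:cancel}.

Put $\eta=\pi\Delta/n$ and $\omega=m^{-1/4}M^{-3/4}$. We claim that
\begin{equation}\label{eq:symbol}
|\partial_x^i\partial_y^jq_n|+|\partial_x^i\partial_y^j\eta|\le C\omega\br x^{-i}\br y^{-j},\qquad i,j\in\{0,1\}.
\end{equation}
For $\eta$ this follows from \eqref{eq:U}, since $M\le3n/2$ and $1/M\le\omega$. For $q_n$ there are two cases.

If $d(x-y)\ge M/2$, the $j$-th derivative of $\frac\pi n\cot\frac{\pi t}n$ at $t=x-y$ is $O(M^{-1-j})$. The Leibniz rule and \eqref{eq:U} give the claim.

If $d(x-y)<M/2$, choose representatives with $|x-y|=d(x-y)$ and write
\[
q_n(x,y)=\kappa\Bigl(\frac{x-y}n\Bigr)\int_0^1U_n'(y+t(x-y))\,dt,\qquad\kappa(t)=\pi t\cot\pi t.
\]
The function $\kappa$ is smooth on $[-1/2,1/2]$, and $\br z\ge M/2$ for $z$ between $x$ and $y$. Hence $|\partial_x^i\partial_y^jq_n|\le CM^{-1-i-j}$, and \eqref{eq:symbol} is proved.

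By the addition formula, $k_n=\Psi(q_n,\eta)$, where
\[
\Psi(q,\eta)=\log\Bigl(\cos\eta+q\,\frac{\sin\eta}\eta\Bigr)=q+O(q^2+\eta^2)
\]
is smooth near the origin. As $\omega\le1/L$, for large $L$ the point $(q_n,\eta)$ stays in a small fixed neighbourhood of the origin. The chain rule and \eqref{eq:symbol} yield
\[
|\partial_x\partial_yk_n|\le\frac{C\omega}{\br x\br y},\qquad
|\partial_x(k_n-q_n)|\le\frac{C\omega^2}{\br x},\qquad |k_n-q_n|\le C\omega^2.
\]
To get \eqref{eq:decay}, use $\omega\le\br x^{-1/2}\br y^{-1/2}$ in the first bound and $\omega\le\br x^{-1/4}\br y^{-3/4}$ in the second.
\end{proof}

Identify $\TT_n$ with $[-n/2,n/2)$. Set $b_n(x)=\log(1-e(T_nx))-\ell_n(x)$ and
\[
\phi_n(x)=\beta\int_{\TT_n}(k_n-q_n)(x,y)\,dy+\Bigl(1-\frac\beta2\Bigr)\log T_n'(x)+\beta\re(sb_n(x))-v(x).
\]
Define $G_n$ by \eqref{eq:G}, with $k_n,\phi_n$ in place of $k,\phi$ and the integrals taken over $\TT_n$.

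\begin{proposition}\label{prop:finite}
The function $\phi_n$ is smooth on $\TT_n$, $|\phi_n'(x)|\le C_L\br x^{-3/2}$, and
\begin{equation}\label{eq:finite}
\PP_n^{(s)}=(T_n)_*\Bigl(\frac{e^{G_n}}{\EE_ne^{G_n}}\,\PP_n\Bigr).
\end{equation}
\end{proposition}

\begin{proof}
The first two terms of $\phi_n$ satisfy the bound by \eqref{eq:decay} and \eqref{eq:U}. For $0<|x|\le1$ we have
\[
b_n(x)-\log(-ix)=\log\frac{2\sin(\pi T_n(x)/n)}{x}+\frac{i\pi T_n(x)}n-\ell_n(x).
\]
This function is smooth across $0$. Its derivative is bounded uniformly in $n$, because $T_n(x)/x$ lies in $[1/2,3/2]$ and has bounded derivative. This settles the range $|x|\le1$.

For $d(x)\ge1$ write $b_n=\lambda_n\circ T_n+(\ell_n\circ T_n-\ell_n)$, where $\lambda_n(y)=\log(1-e(y))-\ell_n(y)$. We have
\[
|\lambda_n'(y)|=\frac{2\pi}n\,\frac{1-r}{|1-e(y)|\,|1-re(y)|}\le\frac{CL}{d(y)\br y}.
\]
Since $|U_n(x)|\le d(x)/2$, every $z$ between $x$ and $T_n(x)$ satisfies $d(z)\ge d(x)/2$. Thus $|b_n'(x)|\le C_L\br x^{-2}(1+|U_n(x)|)$. By \eqref{eq:U} with $y=0$, this is at most $C_L\br x^{-3/2}$.

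Up to an additive constant, the logarithm of the density of $(T_n^{-1})_*\PP_n^{(s)}$ with respect to $\PP_n$ is
\[
\frac\beta2\sum_{i,j=1}^nk_n(x_i,x_j)+\sum_{i=1}^n\Bigl[\Bigl(1-\frac\beta2\Bigr)\log T_n'(x_i)+\beta\re\bigl(s\log(1-e(T_nx_i))\bigr)\Bigr].
\]
The function $h$ is $n$-periodic and $\sum_i\delta_{x_i}=dx+dh$. Integrating by parts, we get
\[
\sum_{i,j}k_n(x_i,x_j)=\iint\partial_x\partial_yk_n\,h(x)h(y)\,dx\,dy+2\sum_i\int k_n(x_i,y)\,dy+\mathrm{const}.
\]
By \eqref{eq:cancel}, the one-particle terms now add up to $\sum_i(\phi_n+v)(x_i)$. Finally, $\sum_i\phi_n(x_i)=\mathrm{const}-\int\phi_n'h$.
\end{proof}

\subsection{The limit transition}

Put $I(X)=\int_\RR|h(x)|(L+|x|)^{-3/2}dx$. Propositions~\ref{prop:kernel} and~\ref{prop:finite} give
\[
\Bigl|G_n(X)-\sum_{x\in X}v(x)\Bigr|\le CI^2+C_LI,
\]
where $C$ does not depend on $L$. By Proposition~\ref{prop:count} and Minkowski's inequality,
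\[
\|I\|_\sg\le CL^{-1/2}\sqrt{\log L}.
\]
The right-hand side tends to $0$ as $L\to\infty$. Hence any prescribed moment of $\exp(CI^2+C_LI)$ is bounded in $n$ once $L$ is large. Proposition~\ref{prop:local} and H\"older's inequality now show that, whenever $p\beta\re s>-1$,
\begin{equation}\label{eq:UI}
\sup_{n\ge L}\EE_ne^{pG_n}<\infty\quad\text{for all sufficiently large }L.
\end{equation}
Since $\re s>-1/\beta$, we can fix $L$ so that \eqref{eq:UI} holds with some $p>1$.

Extend $\partial_x\partial_yk_n$ and $\phi_n'$ by zero outside the fundamental domain. We have $k_n\to k$ and $q_n\to q$ locally uniformly with all derivatives. Likewise $b_n(x)\to\log\frac{g_s(x)}{x+iL}$ away from $0$. By \eqref{eq:decay} and dominated convergence, $\phi_n'(x)\to\phi'(x)$ for $x\ne0$. The limits inherit our bounds, with $\br x=L+|x|$. Since $\EE I<\infty$, the integrals in \eqref{eq:G} converge absolutely almost surely.

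By Skorokhod's theorem, realize configurations $X_n$ and $X$ with laws $\PP_n$ and $\PP$ so that $X_n\to X$ almost surely. For each $x$, almost surely neither $0$ nor $x$ is a particle of $X$. Therefore $h_{X_n}(x)\to h_X(x)$ almost surely, and also in $L_2$ by Proposition~\ref{prop:count}. By dominated convergence, the two integrals in $G_n(X_n)$ converge in $L_1$ to those in $G(X)$. The sums of $v$ converge almost surely. Thus $G_n(X_n)\to G(X)$ in probability, and \eqref{eq:UI} implies that $e^{G_n(X_n)}\to e^{G(X)}$ in $L_1$.

Since $T_n(X_n)\to g_s(X)$ almost surely, we may pass to the weak limit in \eqref{eq:finite}, which gives \eqref{eq:main}. The last assertion follows from \eqref{eq:UI} and Fatou's lemma. Theorem~\ref{thm:density} is proved.

\section{The proof of Theorem~\ref{thm:class} and of the corollaries}

\subsection{Properties of the index}

We begin with a test for membership in $\HH$. If $w$ is a real Lipschitz function and $c\in\RR$, then
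\begin{equation}\label{eq:test}
w(x)=c+O(|x|^{-1/2}),\quad w'(x)=O(|x|^{-1})\ \text{ as }|x|\to\infty
\quad\Longrightarrow\quad w\in\HH.
\end{equation}
Indeed, in \eqref{eq:half} it suffices to integrate over $|y|\ge|x|$. Use the bound on $w'$ where $|x-y|\le\frac12(1+|x|)^{1/2}$, and the bound on $w-c$ elsewhere. In both regions the integral in $y$ is $O((1+|x|)^{-3/2})$.

\begin{proposition}\label{prop:index}
The index is unique when it exists. The elements of $\GG$ that have an index form a subgroup, on which $\ind$ is a homomorphism to $\mathbb C$. We have $\ind g_s=s$, and an element of $\GG$ given by \eqref{eq:model} for large $|x|$ has index~$\sigma$.
\end{proposition}

\begin{proof}
The map $\sigma\mapsto u_\sigma$ is real linear, and
\begin{equation}\label{eq:FT}
\widehat{u_\sigma'}(\xi)=(\re\sigma+i\im\sigma\sgn\xi)\,e^{-2\pi|\xi|}.
\end{equation}
By \eqref{eq:half}, $u_\sigma\notin\HH$ for $\sigma\ne0$, whence the uniqueness.

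The space $\HH$ is invariant under bi-Lipschitz changes of variable. If $f\in\GG$, then $f(x)-x=O(|x|^{1/2})$ at infinity, so $u_\sigma\circ f-u_\sigma\in\HH$ by \eqref{eq:test}. The second assertion now follows from the identities
\[
g\circ f-\id=(g-\id)\circ f+(f-\id),\qquad g^{-1}-\id=-(g-\id)\circ g^{-1}.
\]
The last assertion follows from \eqref{eq:test}.
\end{proof}

We shall also use the standard slowly varying cut-offs. For a real Schwartz function $f$ with $f(0)=1$ put
\[
f_{[N]}(x)=\frac1N\sum_{j=N+1}^{2N}f(2^{-j}x).
\]
In the inner product associated with \eqref{eq:half}, the $i$-th and $j$-th dilates have product $O(2^{-|i-j|})$. Hence, as $N\to\infty$,
\begin{equation}\label{eq:cutoff}
f_{[N]}(0)=1,\qquad\|f_{[N]}\|_\HH+\|f_{[N]}'\|_\infty\to0.
\end{equation}

\subsection{Maps of index zero}

The entropy bound \eqref{eq:ent} below is a version of \cite[Lemma~2.1]{AS}. We derive it from the finite ensembles.

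\begin{proposition}\label{prop:zero}
If $g\in\GG$ has index $0$, then $g_*\PP\sim\PP$.
\end{proposition}

\begin{proof}
Write $g=\id+u$, and let $K^{-1}\le g'\le K$. We first show that for compactly supported $u$ the relative entropy satisfies
\begin{equation}\label{eq:ent}
\Ent(g_*\PP\,|\,\PP)\le C_{\beta,K}\|u\|_\HH^2.
\end{equation}
For large $n$ regard $g$ as a homeomorphism of $\TT_n$, and define $k_n,q_n$ by \eqref{eq:kq} with $\Delta=u(x)-u(y)$. Then
\[
\Ent(g_*\PP_n\,|\,\PP_n)=-\EE_n\Bigl[\beta\sum_{i<j}k_n(x_i,x_j)+\sum_i\log g'(x_i)\Bigr].
\]
By rotation invariance, $\sum_{i<j}q_n(x_i,x_j)$ and $\sum_iu'(x_i)$ have mean zero. All the maps $\id+tu$, $0\le t\le1$, are $K$-bi-Lipschitz on $\TT_n$. Taylor's formula in $t$ therefore gives
\[
|k_n-q_n|\le C_K\frac{\Delta^2}{d(x-y)^2},\qquad|\log g'-u'|\le C_K(u')^2.
\]
Write the second correlation function of $\PP_n$ as $\varrho_n(x-y)$, and put $\Omega(t)=\|u(\cdot+t)-u\|_2$. For large $n$ we obtain
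\[
\Ent(g_*\PP_n\,|\,\PP_n)\le C_{\beta,K}\Bigl(\|u'\|_2^2+\int_0^{n/2}\varrho_n(t)\frac{\Omega(t)^2}{t^2}\,dt\Bigr).
\]
By Proposition~\ref{prop:local}, $\int_j^{j+1}\varrho_n\le\EE_n(\#_{[0,1]}\#_{[j,j+2]})\le C_\beta$. The function $\Omega$ vanishes at $0$ and is Lipschitz with constant $\|u'\|_2$. Thus $\Omega(t)^2/t^2\le\|u'\|_2^2$ on $(0,1]$, while for $j\ge1$
\[
\sup_{[j,j+1]}\frac{\Omega(t)^2}{t^2}\le8\int_j^{j+1}\frac{\Omega(t)^2}{t^2}\,dt+\frac{2\|u'\|_2^2}{j^2}.
\]
Sum over $j$ and use $\int_\RR\Omega(t)^2t^{-2}dt=\|u\|_{1/2}^2$. This proves \eqref{eq:ent} for $\PP_n$. It passes to $\PP$ because relative entropy is jointly lower semicontinuous under weak convergence.

Now let $u\in\HH$ be arbitrary, and set $u^M=\max(-M,\min(u,M))$. By \eqref{eq:cutoff}, we can choose $N=N(M)\ge M$ so that the compactly supported function $w_M=u^M\chi_{[N]}$ satisfies
\[
\|w_M\|_\HH\le\|u\|_\HH+1,\qquad(2K)^{-1}\le1+w_M'\le2K.
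\]
As $M\to\infty$, $w_M\to u$ locally uniformly, so $(\id+w_M)_*\PP\to g_*\PP$ weakly. By \eqref{eq:ent} and lower semicontinuity, $\Ent(g_*\PP\,|\,\PP)<\infty$, whence $g_*\PP\ll\PP$. The same argument applies to $g^{-1}$.
\end{proof}

\subsection{Singularity}

\begin{proposition}\label{prop:sing}
Let $g\in\GG$, and suppose that the restrictions of $g_*\PP$ and $\PP$ to $\mathcal T$ are not mutually singular. Then $g$ has an index, and the index is an integer. If it is nonzero, then $g_*\PP\perp\PP$.
\end{proposition}

\begin{proof}
Write $g=\id+u$, with $K^{-1}\le g'\le K$. In this proof the constants may depend on $g$. Let $\mathcal D$ be the space of real Schwartz functions whose Fourier transform is supported in $[-1/4,1/4]$, with the norm $\|\cdot\|_{1/2}$. On $\mathcal D$ this norm dominates $\|f'\|_2$, $\|f''\|_2$ and $\|f'\|_\infty$. We first prove that
\begin{equation}\label{eq:conc}
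\EE|S_f|+\EE|S_{f\circ g}|\le C\|f\|_{1/2},\qquad f\in\mathcal D.
\end{equation}

The first term is covered by (B). Put $F=f\circ g$. Choose a real Schwartz function $\varphi$ such that $0\le\hat\varphi\le1$, $\hat\varphi=1$ on $[-1/4,1/4]$ and $\hat\varphi=0$ outside $[-1/2,1/2]$. By (B),
\[
\EE|S_{F*\varphi}|\le C\|F\|_{1/2}\le C\|f\|_{1/2}.
\]
Since $f=f*\varphi$, we have
\[
(F*\varphi-F)(x)=\int\varphi(t)\bigl[f(g(x-t))-f(g(x)-t)\bigr]\,dt.
\]
The two arguments of $f$ differ by $u(x-t)-u(x)$, and both lie within $K|t|$ of $g(x)$. The absolute value of the bracket is therefore at most
\[
|u(x-t)-u(x)|\Bigl(|f'(g(x))|+\int_{-K|t|}^{K|t|}|f''(g(x)+z)|\,dz\Bigr).
\]
By the Cauchy--Schwarz inequality, the integral of this expression in $x$ is at most $C|t|(1+|t|)\|u'\|_2\|f\|_{1/2}$. Hence $\|F*\varphi-F\|_1\le C\|f\|_{1/2}$. Since $\EE|S_\psi|\le2\|\psi\|_1$ for every integrable $\psi$, the estimate \eqref{eq:conc} follows.

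Put $w=g^{-1}-\id$ and $\Lambda(f)=\int fw'$, so that
\[
S_f(g(X))=S_{f\circ g}(X)+\Lambda(f).
\]
Consider a sequence $f_j\in\mathcal D$ such that
\begin{equation}\label{eq:seq}
\sum_j\|f_j\|_{1/2}<\infty,\qquad f_j(0)=a,\qquad\Lambda(f_j)\to\lambda.
\end{equation}
By \eqref{eq:conc}, $S_{f_j}\to0$ almost surely under $\PP$, and $S_{f_j}\to\lambda$ almost surely under $g_*\PP$. Since $f_j\to a$ pointwise, adding a particle changes $\lim S_{f_j}$ by $a$. The event $\{\lim S_{f_j}\in a\ZZ\}$ thus belongs to $\mathcal T$. Our hypothesis forces $\lambda\in a\ZZ$.

Taking $a=0$, we see that $\Lambda$ is bounded on $\{f\in\mathcal D:f(0)=0\}$, for otherwise \eqref{eq:seq} could be arranged with $\lambda=1$. By the Hahn--Banach theorem,
\[
\Lambda(f)=\Lambda_0(f)+cf(0),
\]
where $\Lambda_0$ is bounded on $\mathcal D$ and $c\in\RR$. Fix $f\in\mathcal D$ with $f(0)=1$. By \eqref{eq:cutoff}, a subsequence of $f_{[N]}$ satisfies \eqref{eq:seq} with $a=1$ and $\lambda=c$. Therefore $c\in\ZZ$, and $g_*\PP\perp\PP$ if $c\ne0$.

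It remains to identify $c$. By \eqref{eq:FT}, the functional
\[
f\mapsto\int fu_1'-f(0)=\int\hat f(\xi)(e^{-2\pi|\xi|}-1)\,d\xi
\]
is bounded on $\mathcal D$. Hence so is $f\mapsto\int fW'$, where $W=w-cu_1$. By duality,
\[
\int_{|\xi|<1/4}|\widehat{W'}(\xi)|^2\,\frac{d\xi}{|\xi|}<\infty.
\]
The integral over $|\xi|\ge1/4$ is finite because $W'\in L_2$. Thus $W\in\HH$. This means that $\ind g^{-1}=c$, so $\ind g=-c$.
\end{proof}

\subsection{The end of the proof}

Let $g,s,t$ be as in Theorem~\ref{thm:class}, and put $f=g_t^{-1}\circ g\circ g_s$. By Theorem~\ref{thm:density},
\[
g_*\PP^{(s)}\sim(g_t)_*f_*\PP,\qquad\PP^{(t)}\sim(g_t)_*\PP.
\]
It is therefore enough to compare $f_*\PP$ with $\PP$. By (C), all these measures are trivial on $\mathcal T$, so equivalence on $\mathcal T$ means equality on $\mathcal T$. By Proposition~\ref{prop:index}, $f$ has an index if and only if $g$ has one, and then $\ind f=\ind g-(t-s)$. Part (i) now follows from Proposition~\ref{prop:zero}, and part (iii) from Proposition~\ref{prop:sing}.

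Part (ii) uses the Palm step. Translations have index $0$, so by (i) they preserve the class of $\PP^{(1)}$. Property (A) then gives
\begin{equation}\label{eq:campbell}
\mathcal C_\PP\sim dx\otimes\PP^{(1)}.
\end{equation}
Almost every configuration is nonempty, by Proposition~\ref{prop:count}. For $A\in\mathcal T$ we therefore have $\mathcal C_\PP(\RR\times A)=0$ if and only if $\PP(A)=0$. Hence $\PP$ and $\PP^{(1)}\sim(g_1)_*\PP$ are equivalent on $\mathcal T$. By iteration, $\PP$ and $(g_1^m)_*\PP$ are equivalent on $\mathcal T$ for every $m\in\ZZ$.

If $\ind f=m$, then $f_*\PP\sim(g_1^m)_*\PP$ by Proposition~\ref{prop:zero}. Thus $f_*\PP$ and $\PP$ coincide on $\mathcal T$. For $m\ne0$ they are mutually singular by Proposition~\ref{prop:sing}. Theorem~\ref{thm:class} is proved.

\begin{proof}[Proof of Corollary~\ref{cor:palm}]
Apply $g_s$ to both coordinates in \eqref{eq:campbell}. Since $(g_s)_*\PP\sim\PP^{(s)}$ and $(g_s)_*\PP^{(1)}\sim\PP^{(s+1)}$, we obtain $\mathcal C_{\PP^{(s)}}\sim dx\otimes\PP^{(s+1)}$. The first correlation measure of $\PP^{(s)}$ is locally finite, by Theorem~\ref{thm:density} with $p>1$ and H\"older's inequality. It remains to disintegrate and to use $g_*\PP^{(s)}\sim\PP^{(s+1)}$.
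\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:coupling}]
By Goldstein's theorem \cite{Goldstein}, two random sequences in a standard Borel space can be coupled to agree from some random index onward if and only if their laws coincide on the tail $\sigma$-algebra. Apply this to the restrictions of a configuration to the sets $\{j\le|x|<j+1\}$. We find that two processes admit a finitary coupling if and only if they coincide on $\mathcal T$.

Part (b) is now Theorem~\ref{thm:class} for $g=\id$. For (c), take $g\in\GG$ with $g(x)=x$ near $-\infty$ and $g(x)=x+a$ near $+\infty$. The process in question coincides with $g_*\PP$ on $\mathcal T$, and $\ind g=a$ by \eqref{eq:test}.

For (a), take $g\in\GG$ given by \eqref{eq:model} with $\sigma=s$ for large $|x|$. Then $(g^{-1})_*\PP^{(s)}$ is equivalent to $\PP$ and coincides with it on $\mathcal T$. Let $(X,X')$ be a finitary coupling of $\PP$ and $(g^{-1})_*\PP^{(s)}$. Choose $f_j\in\mathcal D$ with summable norms and $f_j(0)=1$. Almost surely, both $S_{f_j}(X)$ and $S_{f_j}(X')$ tend to $0$. It follows that $X\setminus X'$ and $X'\setminus X$ have the same cardinality. Hence $X$ and $X'$ have increasing enumerations that differ in only finitely many places, and $(X,g(X'))$ is the required coupling.
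\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:BO}]
The involution $x\mapsto1/(\pi x)$ conjugates $\gamma$ to an increasing $C^1$-diffeomorphism $g$ that is the identity near $0$. For large $|y|$,
\[
g(y)=y+w(y)+\frac{w(y)^2}{y-w(y)},\qquad
w(y)=\frac{\re\sigma}2\sgn y-\frac{\im\sigma}\pi\log|\pi y|.
\]
Thus $g\in\GG$, and $\ind g=\sigma$ by \eqref{eq:test}. Apply Theorem~\ref{thm:class}(i) with $\beta=2$.
\end{proof}

\section{Concluding remarks}

Theorem~\ref{thm:density} turns every almost sure property of $\mathrm{Sine}_\beta$ into a property of the Hua--Pickrell processes. For instance, number rigidity is preserved by homeomorphisms and by passing to an equivalent measure. By \cite{CN} and (C), the processes $\PP^{(s)}$ are therefore number rigid and tail trivial for all $\beta>0$ and $\re s>-1/\beta$.

We leave two questions open. First, the proof of Proposition~\ref{prop:sing} uses the assumption $g'-1\in L_2$, and Theorem~\ref{thm:class} says nothing about homeomorphisms outside $\GG$. Second, the Bessel processes also form a Palm hierarchy \cite{Buf-Bessel}. The asymptotics of the zeros of Bessel functions suggest that its fractional steps are, near infinity, translations in the variable $\sqrt x$. We have not proved this.

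\end{document}
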